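# Optimal Kiefer–Wolfowitz Rates and Exact Moment Matching for Monotone Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nickl (2008) showed that the Grenander estimator is within $o_P(n^{-1/2})$ of the empirical measure, uniformly over a range of Besov balls. We determine how close *any* monotone density can be. Suppose, as there, that the true density on $[0,1]$ is positive and has a continuous negative derivative. Over the unit ball of $B^s_{pq}$, in the same range of indices, the smallest distance has exact order $n^{-(s+1)/3}$ if $p>1$ and $(\log n/n)^{(s+1)/3}$ if $p=1$. One estimator attains these rates for all $s$ below a prescribed bound, whereas the Grenander estimator never does better than $n^{-2/3}$. We also find when the distance can be zero. The number of consecutive sample moments that a monotone density can reproduce, divided by $n^{1/6}$, converges in law to a nondegenerate functional of two Brownian motions. The corresponding number of Fourier frequencies, divided by $(n/\log n)^{1/3}$, converges in probability to a constant given by an extremal problem.

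*MSC 2020 subject classification:* Primary: 62G07, 60F05. Secondary: 41A17, 44A60.

*Key words and phrases:* Grenander estimator, Besov classes, lower bounds, moment problem.

## 1 Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ from a law $P$ on $[0,1]$ whose density $f$ lies in

$$\mathcal F=\Big\{g:[0,1]\to[0,\infty]\ :\ g\text{ is nonincreasing},\ \int_0^1g=1\Big\}.$$

Write $F$ for the distribution function of $P$, write $P_n$ and $F_n$ for the empirical versions of $P$ and $F$, and let $P_g$ be the law with density $g$. The likelihood is maximized over $\mathcal F$ by the estimator of Grenander (1956). We call its law $\hat P_n$. Its distribution function $\hat F_n$ is the least concave majorant of $F_n$.

If $f$ is positive and has a continuous negative derivative, then $\|\hat F_n-F_n\|_\infty$ is almost surely of order at most $(\log n/n)^{2/3}$, by a theorem of Kiefer and Wolfowitz (1976). Nickl (2008) replaced the indicators implicit in this statement by other test functions. With $\|\mu\|_{\mathcal H}=\sup_{h\in\mathcal H}|\int h\,d\mu|$, he proved under the same assumptions that

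$$\|\hat P_n-P_n\|_{\mathcal H}=o_P(n^{-1/2})\tag{1}$$

for the Besov balls of Definition 1 below. Thus $\hat P_n$ inherits the uniform central limit theorem (UCLT) from $P_n$. Söhl (2015) removed the differentiability of $f$ for Hölder balls, and obtained the rate $n^{-2/3}$ for balls of $C^1$. Jankowski (2014) and Mukherjee and Sen (2019) treated single functionals under other assumptions. The exact size of $\hat F_n-F_n$ in integral norms was found by Kulikov and Lopuhaä (2008), and Durot and Tocquet (2003) studied the regression analogue.

These results all concern one estimator. The limit of any improvement of (1), with the estimator free to change, is

$$D_n(\mathcal H)=\inf_{g\in\mathcal F}\|P_g-P_n\|_{\mathcal H}.\tag{2}$$

For the indicators of the intervals $[0,x]$ this gives nothing new. A concave function within $\epsilon$ of $F_n$ becomes a concave majorant when $\epsilon$ is added, so the Grenander estimator is optimal up to a factor of two.

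For the smooth classes in (1) the answer is different. We find the exact order of $D_n(\mathcal H)$ for each of them, and show that the Grenander estimator misses it by a power of $n$ whenever the smoothness exceeds one (Theorems 1 and 2). We then turn to the strongest possible form of (1), exact equality. A monotone density can reproduce a number of sample moments of order $n^{1/6}$, and the threshold stays random in the limit (Theorem 3). For Fourier coefficients the threshold has order $(n/\log n)^{1/3}$ and is asymptotically deterministic (Theorem 4).

Monotone densities are mixtures of uniform densities, so Theorem 3 tells us up to which order the method of moments for the mixing law has a solution. It is well known in other mixture models that a solution may fail to exist, see Lindsay (1989) and Wu and Yang (2020). The moment cone of monotone functions is studied by Rosen, Scholten and Vinzant (2021). We know of no earlier result on when the sample moments leave this cone.

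Several ideas in the proofs come from elsewhere. Local violations of monotonicity are detected as in multiscale testing (Dümbgen and Walther (2008)). Wavelet approximation is also the tool of Nickl (2008). The duality in Lemma 1 is the usual one for moment problems (Karlin and Studden (1966)). Passing from extremal polynomials to entire functions is a standard device of approximation theory, see Levin and Lubinsky (2015), and the periodization used for the reverse passage goes back to Levitan. The localization behind Theorem 4 and the form of its constant are analogous to those of Sen and Virág (2013) for random Toeplitz matrices.

## 2 Main Results

We write $\mu h=\int h\,d\mu$, and $\|\cdot\|_p$ for Lebesgue norms. The $P$-Brownian bridge $G_P$ is the centered Gaussian process with covariance $P(hh^*)-Ph\,Ph^*$. Positive constants $c,C$ may change from line to line. They may depend on $f$ and on fixed indices, but not on $n$. We abbreviate $\ell_n=(\log n)/n$. The assumption used by Nickl (2008) is the following.

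**Condition KW** *The density $f$ is continuously differentiable on $[0,1]$, with $f>0$ and $f'<0$ on the whole closed interval.*

**Definition 1 (Admissible balls)** *For $s>0$, $1\le p,q\le\infty$ and an integer $r>s$, the norm of $B^s_{pq}([0,1])$ is*

$$\|h\|_{s,p,q}=\|h\|_p+\big\|\,z^{-s}\|\Delta_z^rh\|_p\,\big\|_{L^q((0,1),dz/z)},$$

*where the $r$-th difference $\Delta^r_zh(x)$ is taken to be zero if $x+rz>1$. The unit ball $\mathcal H$ of this space is called admissible if either $s>\max(1/p,1/2)$, or $1\le p<2$, $q=1$ and $s=1/p$. Its elements are identified with their continuous versions, and we set*

$$r_n=\begin{cases}n^{-(s+1)/3}&\text{if }p>1,\\ \ell_n^{(s+1)/3}&\text{if }p=1.\end{cases}$$

These are the indices in Theorem 2 of Nickl (2008). They always satisfy $s>1/2$. The lower bound needs no assumption beyond monotonicity.

**Theorem 1** *Let $f\in\mathcal F$ be arbitrary and let $\mathcal H$ be an admissible ball. There is $c>0$ such that, with probability tending to one,*

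$$D_n(\mathcal H)\ge c\,r_n\qquad\text{and}\qquad\|\hat P_n-P_n\|_{\mathcal H}\ge c\,n^{-2/3}.$$

The first bound shows that no monotone estimator improves on the known rates of the Grenander estimator for $B^1_{11}$ (Nickl (2008), Corollary 1) or for $B^1_{\infty1}$ (Söhl (2015), Theorem 1). The second bound is included for comparison. For smooth, strictly decreasing $f$ it also follows from Kulikov and Lopuhaä (2008). The two bounds separate when $s>1$, and the first can be attained.

**Theorem 2** *Fix an integer $S\ge2$. There is an estimator $\tilde f_n$ with values in $\mathcal F$, depending only on the sample and on $S$, with the following property. Under Condition KW, $\|\tilde f_n-f\|_1=O_P(n^{-1/3})$, and its law $\tilde P_n$ satisfies*

$$\|\tilde P_n-P_n\|_{\mathcal H}=O_P(r_n)$$

*for every admissible ball with $s<S$. In particular, under Condition KW, $D_n(\mathcal H)$ has exact order $r_n$ in probability for every admissible ball.*

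For $s>2$ this distance is $o_P(1/n)$, which is less than the effect of moving a single observation. Some curvature assumption is needed here. If $f$ is constant on an interval, the derivative of one nonnegative bump supported there shows, by (3) below, that $D_n(\mathcal H)$ is not $o_P(n^{-1/2})$.

The same arguments limit the speed of convergence in the UCLT, for every estimator and every coupling.

**Corollary 1** *Let $\mathcal H$ be an admissible ball.*

*(a) For every $f\in\mathcal F$ there is $c>0$ such that, for any random $g_n\in\mathcal F$ and any versions $G_P^{(n)}$ of $G_P$ on the same probability space,*

$$\|\sqrt n(P_{g_n}-P)-G_P^{(n)}\|_{\mathcal H}\ge c\sqrt n\,r_n$$

*with probability tending to one.*

*(b) If Condition KW holds and $s<2$, there is a coupling for which the left side, with $g_n=\tilde f_n$, is $O_P(\sqrt n\,r_n)$.*

We now turn to exact agreement. Say that a linear space $V$ of functions is *matched* if there is $g\in\mathcal F$ with $P_gh=P_nh$ for all $h\in V$. Let $\Pi_k$ be the space of polynomials of degree at most $k$, and put

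$$K_n=\max\{k:\Pi_k\text{ is matched}\}.$$

**Definition 2** *Let $\mathcal E$ be the set of entire functions $Q$ such that*

$$Q(0)=0,\qquad Q\ge0\text{ on }[0,\infty),\qquad\int_0^\infty Q\le1,\qquad\sup_{z\in\mathbb C}e^{-2\sqrt{|z|}}|Q(z)|<\infty.$$

*For independent standard Brownian motions $W_0,W_1$, put*

$$\Lambda_i=\sup_{Q\in\mathcal E}\int_0^\infty Q''(t)W_i(t)\,dt,\qquad i=0,1.$$

We will see that the integrals converge absolutely and that $0<\Lambda_i<\infty$ almost surely.

**Theorem 3** *Under Condition KW,*

$$\frac{K_n}{n^{1/6}}\to_d\ \kappa:=\min_{i=0,1}\left(\frac{|f'(i)|}{\sqrt{f(i)}\,\Lambda_i}\right)^{1/3}.$$

*The limit is almost surely positive and finite, and it is not constant.*

This also determines the best Kiefer–Wolfowitz rate over analytic classes, on the logarithmic scale. For $\rho>1$, let $\mathcal A_\rho$ consist of the real functions on $[0,1]$ that have an analytic extension, bounded by one, to the ellipse

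$$E_\rho=\{z\in\mathbb C:|z|+|z-1|<(\rho+\rho^{-1})/2\}.$$

**Corollary 2** *Under Condition KW, $-n^{-1/6}\log D_n(\mathcal A_\rho)\to_d\kappa\log\rho$.*

Finally, let $\mathcal T_k$ be the space of real trigonometric polynomials of period one and degree at most $k$, and put

$$L_n=\max\{k:\mathcal T_k\text{ is matched}\}.$$

The *spectrum* of $\varphi\in L^1(\mathbb R)$ is the support of $\hat\varphi(\xi)=\int\varphi(u)e^{-2\pi\mathrm i\xi u}du$. Define

$$\gamma=\sup\{\|\varphi'\|_2:\varphi\text{ is a probability density on }\mathbb R\text{ with spectrum in }[-1,1]\}.$$

The Fejér kernel and Plancherel's identity give $4\pi^2/15\le\gamma^2\le8\pi^2/3$.

**Theorem 4** *Under Condition KW,*

$$\frac{L_n}{(n/\log n)^{1/3}}\to\left(\frac{3}{2\gamma^2}\,\min_{x\in[0,1]}\frac{f'(x)^2}{f(x)}\right)^{1/3}\quad\text{in probability}.$$

Informally, the sample violates monotonicity on the scale $n^{-1/3}$ near a given point, and on the scale $\ell_n^{1/3}$ near the worst point. A trigonometric polynomial resolves the scale $1/k$ everywhere, so the worst of many locations decides. An algebraic polynomial resolves the much finer scale $1/k^2$ at the two endpoints, so these two locations decide and their randomness survives. We do not have closed forms for $\gamma$ or for the law of $\Lambda_i$.

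## 3 Proofs

Two facts are used throughout. First, for $g\in\mathcal F$ the set $\{g>y\}$ is an interval with endpoints $0$ and $x_y$, say. By Fubini's theorem,

$$P_gH'=\int_0^\infty H(x_y)\,dy\ge0\qquad\text{if }H\in C^1([0,1]),\ H\ge0,\ H(0)=0.\tag{3}$$

Second, put $\alpha_n=\sqrt n(F_n-F)$. By Komlós, Major and Tusnády (1975), for each $n$ the sample can be constructed together with a Brownian bridge $B(u)=W(u)-uW(1)$ so that

$$\|\alpha_n-B\circ F\|_\infty=O_P(n^{-1/2}\log n).\tag{4}$$

Let $W_P(h)=\int h\,d(W\circ F)$. These variables are $N(0,Ph^2)$, and they are independent for functions with disjoint supports. The process $G_P(h)=W_P(h)-W(1)Ph$ is a $P$-Brownian bridge. Integration by parts gives, simultaneously for all $h\in C^1([0,1])$,

$$|\sqrt n(P_n-P)h-G_P(h)|\le\|h'\|_1\,O_P(n^{-1/2}\log n).\tag{5}$$

**Proof. (Theorem 1)** Let $\nu_n$ stand either for $P_n$ or for $P+n^{-1/2}G_P$. The second case is needed for Corollary 1. Choose $0<a<b<1$ with $f(b)>0$, so that $f$ is bounded and bounded away from zero on $[a,b]$. Fix a nonzero smooth function $\beta\ge0$ with compact support in $(0,1)$. For small $\delta\ge n^{-1/3}$ put

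$$x_m=a+m\delta,\qquad h_m(x)=\beta'\big((x-x_m)/\delta\big),\qquad0\le m<\lfloor(b-a)/\delta\rfloor.$$

Let $A=\{m:\nu_nh_m\le-\delta^2\}$ and $h_A=\sum_{m\in A}h_m$. By (3),

$$(P_g-\nu_n)h_A\ge|A|\delta^2\qquad\text{for every }g\in\mathcal F.\tag{6}$$

The $h_m$ have disjoint supports, so $\|\Delta_z^rh_A\|_p\le C\min(1,z/\delta)^r(|A|\delta)^{1/p}$. Hence $\|h_A\|_{s,p,q}\le C\delta^{-s}(|A|\delta)^{1/p}$. If $A$ is not empty, it follows that

$$\inf_{g\in\mathcal F}\|P_g-\nu_n\|_{\mathcal H}\ge c\,\delta^{s+1}(|A|\delta)^{1-1/p}.\tag{7}$$

It remains to count $A$. Since $\int h_m=0$, we have $0\le Ph_m\le C\delta(f(x_m)-f(x_{m+1}))$. The increments of $f$ sum to at most $f(a)$, so at least half of the indices satisfy $Ph_m\le C_0\delta^2$. Uniformly over these indices,

$$\nu_nh_m=Ph_m+n^{-1/2}W_P(h_m)+o_P(\delta^2),$$

where we use (5) if $\nu_n=P_n$. The events $\{n^{-1/2}W_P(h_m)\le-(C_0+2)\delta^2\}$ are independent. Since $Ph_m^2\ge c\delta$, each has probability at least $\Phi(-C\sqrt{n\delta^3})$, where $\Phi$ is the standard normal distribution function.

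For $\delta=n^{-1/3}$ this is a positive constant, so $|A|\ge c/\delta$ with probability tending to one. For $\delta=(\epsilon\ell_n)^{1/3}$ with $\epsilon$ small, it is eventually at least $n^{-1/6}$, so $A$ is nonempty with probability tending to one. Using the first choice in (7) if $p>1$, and the second if $p=1$, proves the first claim.

For the second claim take $\delta=n^{-1/3}$. By (6), integration by parts and $\hat F_n\ge F_n$,

$$c\delta\le(\hat P_n-P_n)h_A\le\frac C\delta\int_0^1(\hat F_n-F_n)=\frac C\delta\int_0^1x\,d(P_n-\hat P_n)(x)$$

with probability tending to one. A fixed positive multiple of the function $x\mapsto x$ belongs to $\mathcal H$. ■

**Proof. (Theorem 2)**

*Step 1: wavelets.* We use a sufficiently regular orthonormal wavelet basis of $L^2([0,1])$ from Cohen, Daubechies and Vial (1993), see also Section 4.3.5 of Giné and Nickl (2016). Write it as $\{\psi_{jm}:j\ge j_0,\ 1\le m\le n_j\}$, with $2^j\le n_j\le2^{j+1}$. Level $j_0$ consists of the scaling functions, whose span contains the constants. At each level the supports have length at most $C2^{-j}$ and bounded overlap. The functions are $C^1$, with $\|\psi_{jm}\|_\infty\le C2^{j/2}$ and $\|\psi'_{jm}\|_\infty\le C2^{3j/2}$. For $0<s<S$, the sequence

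$$2^{j(s+1/2-1/p)}\big\|(\langle h,\psi_{jm}\rangle)_m\big\|_{\ell^p},\qquad j\ge j_0,$$

has $\ell^q$-norm at most $C\|h\|_{s,p,q}$.

For a finite signed measure $\mu$ put $|\mu|_{j,r}=(n_j^{-1}\sum_m|\mu\psi_{jm}|^r)^{1/r}$, with a maximum if $r=\infty$. For admissible indices the wavelet series of $h\in\mathcal H$ converges uniformly. Hölder's inequality, with conjugate exponents $p',q'$, therefore gives

$$\|\mu\|_{\mathcal H}\le C\big\|\big(2^{-j(s-1/2)}|\mu|_{j,p'}\big)_j\big\|_{\ell^{q'}}.\tag{8}$$

Let $J_0,J_1,J_2$ be the integer parts of the binary logarithms of $\ell_n^{-1/3}$, $n^{1/3}$ and $\ell_n^{-1}$. Put $\xi_{jm}=(P_n-P)\psi_{jm}$. For $j\le J_2$, Bernstein's inequality gives

$$\Pr(\sqrt n|\xi_{jm}|>x)\le2\exp\{-c\min(x^2,x\sqrt{\log n})\},$$

and hence

$$\big(E|\sqrt n\,\xi_{jm}|^r\big)^{1/r}\le Cr\qquad(r\ge1).\tag{9}$$

Let $\Omega_n$ be the event that $|\xi_{jm}|\le C\ell_n^{1/2}$ for all $j\le J_2$ and all $m$, and that every interval of length $\ell_n$ has $P_n$-mass at most $C\ell_n$. For large $C$, Bernstein's inequality and a union bound give $\Pr(\Omega_n)\to1$.

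On $\Omega_n$, for $j>J_2$, we have $|P_n|_{j,\infty}\le C2^{j/2}\ell_n$ and $|P_n|_{j,1}\le C2^{-j/2}$. Thus $|P_n|_{j,p'}\le C2^{j(1/p-1/2)}\ell_n^{1/p}$. Also $|P_g|_{j,p'}\le C2^{-j/2}\|g\|_\infty$. Since either $s>1/p$, or $s=1/p$ and $q'=\infty$, we obtain for every bounded density $g$

$$\big\|\big(2^{-j(s-1/2)}|P_n-P_g|_{j,p'}\big)_{j>J_2}\big\|_{\ell^{q'}}\le C\|g\|_\infty\ell_n^s.\tag{10}$$

Note that $\ell_n^s=o(r_n)$, because $s>1/2$.

*Step 2: the estimator.* Let $w(l)=2^{S|l|}$ for $l\le0$ and $w(l)=(1+l)^{-2}$ for $l>0$. For bounded $g\in\mathcal F$ define

$$\Psi_n(g)=\|g\|_\infty+\ell_n^{-1/2}\sum_{j\le J_2}w(j-J_0)|P_n-P_g|_{j,\infty}+\sqrt n\sum_{j\le J_2}w(j-J_1)\sum_{r=1}^\infty2^{-r}|P_n-P_g|_{j,r}.$$

This is continuous for the separable metric $\|g-g^*\|_1+|\,\|g\|_\infty-\|g^*\|_\infty|$. Fix a dense sequence, and let $\tilde f_n$ be its first element with $\Psi_n(\tilde f_n)<\inf\Psi_n+1$. This is a measurable estimator which does not involve $f$.

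*Step 3: $\inf\Psi_n=O_P(1)$.* It suffices to exhibit one competitor, which may depend on $f$. We add to $f$ those noise coefficients that are too small to destroy monotonicity. Put

$$\tau_j=\eta\,2^{-3j/2}\big(2^{-|j-J_0|/2}+2^{-|j-J_1|/2}\big),\qquad u=\sum_{j\le J_2}\sum_m\xi_{jm}1\{|\xi_{jm}|\le\tau_j\}\psi_{jm}.$$

Then $\|u\|_\infty+\|u'\|_\infty\le C\sum_j2^{3j/2}\tau_j\le C\eta$. By Condition KW we can fix $\eta>0$ so that $f+u$ is always positive and decreasing. The thresholds satisfy

$$\tau_j\ge c\,\ell_n^{1/2}2^{J_0-j}\quad(j\le J_0),\qquad\sqrt n\,\tau_j\ge c\,2^{J_1-j}\quad(j\le J_1).\tag{11}$$

On $\Omega_n$, therefore, no coefficient is omitted from $u$ at the levels $j\le J_0-C$. For large $n$ these include $j_0$, so $\int u=(P_n-P)1=0$ and $f+u\in\mathcal F$.

The coefficients of $P_n-P_{f+u}$ at levels $j\le J_2$ are $\zeta_{jm}=\xi_{jm}1\{|\xi_{jm}|>\tau_j\}$. On $\Omega_n$ they vanish for $j\le J_0-C$ and are at most $C\ell_n^{1/2}$ in absolute value otherwise. So the first two terms of $\Psi_n(f+u)$ are bounded on $\Omega_n$.

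For the third term, use $|\zeta_{jm}|\le|\xi_{jm}|^{S+2}\tau_j^{-S-1}$ if $j\le J_1$, and $|\zeta_{jm}|\le|\xi_{jm}|$ otherwise. By (9) and (11),

$$\big(E|\sqrt n\,\zeta_{jm}|^r\big)^{1/r}\le Cr^{S+2}\,2^{-(S+1)(J_1-j)_+}.$$

These bounds are summable against $2^{-r}w(j-J_1)$, uniformly in $n$. By Jensen's inequality the third term has bounded expectation. Hence $\Psi_n(\tilde f_n)=O_P(1)$.

*Step 4: the rates.* Apply (8) to $P_n-\tilde P_n$. The levels $j>J_2$ are negligible by (10). If $p>1$, choose an integer $r\ge p'$. Since $0<s-1/2<S$, the remaining levels contribute at most

$$C\,2^r\,\Psi_n(\tilde f_n)\,n^{-1/2}\sum_j\frac{2^{-j(s-1/2)}}{w(j-J_1)}=O_P\big(n^{-1/2}2^{-J_1(s-1/2)}\big)=O_P(r_n).$$

If $p=1$, the second term of $\Psi_n$ gives in the same way $O_P(\ell_n^{1/2}2^{-J_0(s-1/2)})=O_P(r_n)$.

Finally, $\|\tilde f_n-f\|_1\le C\sum_j2^{j/2}|\tilde P_n-P|_{j,1}$. By (9) and the bound on $\Psi_n(\tilde f_n)$, the levels $j\le J_1$ contribute $O_P(2^{J_1/2}n^{-1/2})$. For $j>J_1$ the wavelets have mean zero, so $\sum_m|P_g\psi_{jm}|\le C2^{-j/2}\|g\|_\infty$ for $g\in\mathcal F$. These levels contribute $O_P(2^{-J_1})$. Both bounds are $O_P(n^{-1/3})$. ■

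**Proof. (Corollary 1)** Part (a) is the case $\nu_n=P+n^{-1/2}G_P$ of the proof of Theorem 1. For each $n$ that argument involves finitely many test functions, so its conclusion holds for every version of $G_P$.

For (b), use the coupling (4) and represent $G_P$ on $\mathcal H$ by its wavelet series. Since $E\max_m|G_P(\psi_{jm})|\le C\sqrt{j+1}$, the series converges and (8) applies to $\sqrt n(P_n-P)-G_P$. By this bound and (10), the levels $j>J_2$ contribute $O_P(\sqrt n\,\ell_n^s)$. By (5), the other levels contribute

$$O_P\Big(\frac{\log n}{\sqrt n}\sum_{j\le J_2}2^{j(1-s)}\Big)=O_P\big(n^{1/2-\min(s,1)}\log^2n\big).$$

Both terms are $o_P(\sqrt n\,r_n)$ for $1/2<s<2$, and Theorem 2 completes the proof. ■

**Proof. (Theorem 3)**

*Step 1: duality.* Let $V$ be a finite-dimensional space of continuous functions that contains the constants. Put

$$\mathcal C(V)=\{H:H'\in V,\ H(0)=0,\ H\ge0\text{ on }[0,1]\}.$$

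For $H\in\mathcal C(V)$, Condition KW gives

$$PH'=f(1)H(1)+\int_0^1|f'|H\ge c\,\big(H(1)+\|H\|_1\big).\tag{12}$$

Define

$$\lambda_n(V)=\sup\{(P-P_n)H':H\in\mathcal C(V),\ PH'\le1\}.$$

**Lemma 1** *If $\lambda_n(V)<1$, then $V$ is matched. If $\lambda_n(V)>1$, then it is not.*

**Proof.** If $\lambda_n(V)>1$, some $H\in\mathcal C(V)$ has $P_nH'<0$, and (3) excludes a match.

Suppose that $\lambda_n(V)<1$. By (12), $P_nH'>0$ for every nonzero $H\in\mathcal C(V)$. Consider the convex cone in the dual of $V$ generated by the functionals $h\mapsto\int_0^xh$, $0<x\le1$. If it did not contain $P_n$, separation in finite dimension would give a nonzero $h\in V$ with $P_nh\le0$ and $\int_0^xh\ge0$ for all $x$. This is a contradiction. So $P_n$ agrees on $V$ with integration against a finite sum $g=\sum_ic_i1_{[0,x_i]}$, where $c_i\ge0$. Since $1\in V$, we have $g\in\mathcal F$. ■

*Step 2: polynomials near the endpoints.* We need three classical inequalities for polynomials $H$ of degree at most $N$, with norms taken on $[0,1]$:

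$$\|H'\|_1\le CN^2\|H\|_1,\qquad\int_0^1x(1-x)|H''(x)|\,dx\le CN^2\|H\|_1,\tag{13}$$

$$|H(z)|\le\rho^N\|H\|_\infty\qquad(z\in\overline{E_\rho}).\tag{14}$$

The first is due to Hille, Szegő and Tamarkin (1937). The second is the weighted Bernstein inequality, see Section 8.4 of Ditzian and Totik (1987). For Bernstein's bound (14), see Chapter 4 of DeVore and Lorentz (1993).

Let $\mathcal C_N=\{H\in\mathcal C(\Pi_{N-1}):PH'\le1\}$. By (12) and the first inequality in (13), every $H\in\mathcal C_N$ satisfies

$$H(1)+\|H\|_1\le C,\qquad\|H\|_\infty\le CN^2,\qquad\|H'\|_\infty+\|H''\|_1\le CN^4.\tag{15}$$

We magnify the two endpoints by setting

$$H^{[0]}(z)=N^{-2}H(z/N^2),\qquad H^{[1]}(z)=N^{-2}H(1-z/N^2).$$

**Lemma 2** *Convergence below is locally uniform on $\mathbb C$, as $N\to\infty$.*

*(a) If $H_N\in\mathcal C_N$, every subsequence has a further subsequence along which $H_N^{[i]}\to a_iQ_i$ for $i=0,1$. Here $Q_i\in\mathcal E$, $a_i\ge0$ and $a_0|f'(0)|+a_1|f'(1)|\le1$.*

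*(b) For $Q\in\mathcal E$ and $i\in\{0,1\}$, there are $H_N\in\mathcal C_N$ with $H_N^{[i]}\to Q/|f'(i)|$ and $H_N^{[1-i]}\to0$.*

*(c) For all $H\in\mathcal C_N$ and $Q\in\mathcal E$,*

$$\int_0^{N^2/2}(1+t)\,|(H^{[i]})''(t)|\,dt\le C,\qquad\int_0^\infty(1+t)\,|Q''(t)|\,dt\le C.$$

**Proof.** (a) Since $|z|+|z-1|\le1+2|z|\le\cosh(2\sqrt{|z|})$, the bounds (14) and (15) give $|H_N^{[0]}(z)|\le Ce^{2\sqrt{|z|}}$. By reflection the same holds for $H_N^{[1]}$. Montel's theorem provides entire subsequential limits, which obey this bound and are nonnegative on $[0,\infty)$. They vanish at zero, because $H_N(0)=0$ and $H_N(1)\le C$. Let $a_i$ be their integrals over $[0,\infty)$. Fatou's lemma, applied to (12) on each half of $[0,1]$, gives $\sum_ia_i|f'(i)|\le1$.

(b) The function $\varphi(v)=Q(v^2)/v^2$ is even, entire, of exponential type at most $2$, and nonnegative on $\mathbb R$. Also

$$\int_{\mathbb R}|v|^3\varphi(v)\,dv=\int_0^\infty Q,$$

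so $\varphi$ is integrable. By the Paley–Wiener theorem, $\int\varphi(v)e^{-\mathrm i\xi v}dv=0$ for $|\xi|\ge2$. Put $M=N-2$. The even $\pi$-periodic function $\sum_{m\in\mathbb Z}\varphi(M(\theta+\pi m))$ then agrees almost everywhere with a polynomial of degree at most $M$ in $\cos2\theta$. Hence

$$H_N(\sin^2\theta)=M^4\sin^2\theta\cos^2\theta\sum_{m\in\mathbb Z}\varphi(M(\theta+\pi m))$$

defines a polynomial of degree at most $N$ that is nonnegative on $[0,1]$ and vanishes at both endpoints. Unfolding the sum gives

$$\int_0^{N^2}H_N^{[0]}=\int_0^1H_N=M^4\int_{\mathbb R}|\sin\theta\cos\theta|^3\varphi(M\theta)\,d\theta\le\int_0^\infty Q.$$

The term $m=0$ alone shows that $\liminf H_N^{[0]}(t)\ge t\varphi(\sqrt t)=Q(t)$ for almost every $t>0$. By dominated convergence, $\int_0^\infty(Q-H_N^{[0]}1_{[0,N^2]})_+\to0$. Together with the last display, this shows that $H_N^{[0]}1_{[0,N^2]}\to Q$ in $L^1(0,\infty)$.

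The compactness in (a) now yields $H_N^{[0]}\to Q$ and $H_N^{[1]}\to0$ locally uniformly. By (12), $PH_N'\to|f'(0)|\int_0^\infty Q\le|f'(0)|$. Dividing $H_N$ by $\max(PH_N',|f'(0)|)$ proves (b) for $i=0$. For $i=1$ start from $H_N(1-x)$.

(c) The first bound follows from (13) and (15) by a change of variables. The second follows from the first, part (b) and Fatou's lemma. ■

*Step 3: the limit variables.* By Lemma 2(c),

$$0\le\Lambda_i\le C\sup_{t\ge0}|W_i(t)|/(1+t)<\infty.$$

To prove strict positivity, take a nonzero real even Schwartz function $\chi$ with spectrum in $[-1/(2\pi),1/(2\pi)]$. For $j\ge1$, the function $Q_j(t)=t^j\chi(\sqrt t)^2$ is a positive multiple of an element of $\mathcal E$. The variables

$$Z_j=\frac{1}{\|Q_j'\|_2}\int_0^\infty Q_j''W_i=-\frac1{\|Q_j'\|_2}\int_0^\infty Q_j'\,dW_i$$

are standard normal.

Given $R\ge1$, choose $t_0>R$ with $\chi(\sqrt{t_0})\ne0$. Then $\|Q_j'\|_2\ge Q_j(t_0)/\sqrt{t_0}\ge c\,t_0^j$, whereas $|Q_j'|\le CjR^j$ on $[0,R]$. So $Q_j'/\|Q_j'\|_2\to0$ weakly in $L^2(0,\infty)$. For any $d$ we can therefore select $d$ of the $Z_j$ with covariance matrix arbitrarily close to the identity. Hence

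$$\Pr(\Lambda_i=0)\le\Pr(Z_j\le0\text{ for all }j)\le2^{-d}.$$

Thus $0<\kappa<\infty$ almost surely. Moreover $\Lambda_i$ dominates a nondegenerate normal variable. So $\kappa$ takes arbitrarily small values with positive probability, and it is not constant.

*Step 4: convergence.* Fix $y>0$, and let $k=\lceil yn^{1/6}\rceil$ and $N=k+1$. Integration by parts gives

$$\lambda_n(\Pi_k)=\frac{N^3}{\sqrt n}M_n,\qquad M_n=\sup_{H\in\mathcal C_N}N^{-3}\int_0^1H''\alpha_n.$$

We show that $M_n\to_d\kappa^{-3}$. Put $W_{n,0}(t)=N\alpha_n(t/N^2)$ and $W_{n,1}(t)=N\alpha_n(1-t/N^2)$. By (4) and Brownian scaling, for every fixed $R$,

$$(W_{n,0},W_{n,1})\to_d\big(\sqrt{f(0)}\,W_0,\sqrt{f(1)}\,W_1\big)$$

in the supremum norm on $[0,R]$.

Let $M_n^R$ be defined like $M_n$, with the integral restricted to points within $R/N^2$ of an endpoint. Then $M_n^R=\Theta_N(W_{n,0},W_{n,1})$, where

$$\Theta_N(w_0,w_1)=\sup_{H\in\mathcal C_N}\sum_{i=0,1}\int_0^R(H^{[i]})''w_i.$$

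By Lemma 2(c), these maps are Lipschitz for the supremum norm, uniformly in $N$. Locally uniform convergence on $\mathbb C$ implies convergence of derivatives. So Lemma 2(a) bounds the upper limit, Lemma 2(b) bounds the lower limit, and together they give

$$\Theta_N(w_0,w_1)\to\max_{i=0,1}\frac1{|f'(i)|}\sup_{Q\in\mathcal E}\int_0^RQ''w_i.$$

By the extended continuous mapping theorem,

$$M_n^R\to_d\Gamma_R:=\max_{i=0,1}\frac{\sqrt{f(i)}}{|f'(i)|}\sup_{Q\in\mathcal E}\int_0^RQ''W_i.$$

Lemma 2(c) also gives $|\Gamma_R-\kappa^{-3}|\le C\max_i\sup_{t\ge R}|W_i(t)|/t$, which tends to zero almost surely as $R\to\infty$.

It remains to bound the contribution of the interior. By (13),

$$|M_n-M_n^R|\le\frac CN\sup_{R/N^2\le x\le1-R/N^2}\frac{|\alpha_n(x)|}{x(1-x)}.$$

The process $\alpha_n/F$ is a reverse martingale, so Doob's inequality gives

$$E\sup_{x\ge x_0}\big(\alpha_n(x)/F(x)\big)^2\le4/F(x_0).$$

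The symmetric bound holds for the martingale $\alpha_n/(1-F)$. Since $F(x)$ is comparable to $x$ and $1-F(x)$ to $1-x$, we get $E|M_n-M_n^R|\le CR^{-1/2}$, with $C$ independent of $R$. Letting $n\to\infty$ and then $R\to\infty$ proves that

$$\lambda_n(\Pi_k)\to_d(y/\kappa)^3.\tag{16}$$

By Lemma 1, all limit points of $\Pr(K_n\ge yn^{1/6})$ lie between $\Pr(\kappa>y)$ and $\Pr(\kappa\ge y)$. This proves the theorem. ■

**Proof. (Corollary 2)** Put $U_n=-n^{-1/6}\log D_n(\mathcal A_\rho)/\log\rho$. By Bernstein's approximation theorem, each $h\in\mathcal A_\rho$ is uniformly within $2\rho^{-k}/(\rho-1)$ of an element of $\Pi_k$, see Chapter 7 of DeVore and Lorentz (1993). Hence $D_n(\mathcal A_\rho)\le4\rho^{-K_n}/(\rho-1)$, and Theorem 3 gives $\limsup\Pr(U_n\le x)\le\Pr(\kappa\le x)$.

Conversely, let $0<y<x$, $\epsilon>0$ and $k=\lceil yn^{1/6}\rceil$. If $\lambda_n(\Pi_k)>1+\epsilon$, some $H\in\mathcal C_{k+1}$ has $P_nH'<-\epsilon$. By (14) and (15), $|H'|\le Ck^4\rho^k$ on $E_\rho$. Then (3) gives $D_n(\mathcal A_\rho)\ge c\,\epsilon k^{-4}\rho^{-k}$, so $U_n\le x$ if $n$ is large. By (16),

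$$\liminf\Pr(U_n\le x)\ge\Pr\big((y/\kappa)^3>1+\epsilon\big).$$

The right side tends to $\Pr(\kappa<x)$ as $\epsilon\downarrow0$ and $y\uparrow x$. ■

**Proof. (Theorem 4)** Fix $y>0$ and let $k=\lceil y\ell_n^{-1/3}\rceil$. For a closed interval $I\subset[0,1]$ of positive length put

$$b(I)=\Big(\frac{2y^3}3\Big)^{1/2}\max_{x\in I}\frac{\sqrt{f(x)}}{|f'(x)|}.$$

By Lemma 1 it suffices to show that

$$\lambda_n(\mathcal T_k)\to\gamma\,b([0,1])\quad\text{in probability}.\tag{17}$$

Indeed, the right side is increasing in $y$ and equals one at the claimed limit.

*Step 1: local statistics.* On functions on $\mathbb R$ we use the Sobolev norm $\|\varphi\|_*=\|\varphi\|_1+\|\varphi'\|_1+\|\varphi''\|_1$, which dominates $\|\varphi'\|_2$. If $\varphi$ has spectrum in $[-2,2]$, then $\|\varphi\|_*\le C\|\varphi\|_1$ by Bernstein's inequality. For $0\le l<k$ put

$$T_l\varphi(x)=\sum_{m\in\mathbb Z}k\,\varphi(k(x+m)-l),\qquad Y_l(\varphi)=(P-P_n)(T_l\varphi)'.$$

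Let $\omega$ be the largest oscillation of the periodic extension of $F_n-F$ over an interval of length $1/k$. By (4) and Lévy's modulus of continuity, $\omega\le C(\ell_n/k)^{1/2}\le Ck^{-2}$ with probability tending to one. Integrate by parts separately on each interval of length $1/k$. With $J$ running over the unit intervals with integer endpoints, this gives

$$\max_l|Y_l(\varphi)|\le k^2\omega\sum_J\Big(\sup_J|\varphi'|+\int_J|\varphi''|\Big)\le C\|\varphi\|_*\tag{18}$$

simultaneously for all $\varphi$, with probability tending to one.

We claim that, for fixed $I$ and $R$,

$$\max_{l/k\in I}\frac{Y_l(\varphi)}{|f'(l/k)|}\to\|\varphi'\|_2\,b(I),\qquad\max_{\min(l,k-l)\le R}|Y_l(\varphi)|\to0\tag{19}$$

in probability, uniformly over any set that is totally bounded for $\|\cdot\|_*$. By (18) and a finite net, it is enough to treat one smooth $\varphi$ supported in an interval $[-A,A]$.

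For such $\varphi$, $EY_l(\varphi)^2\le Ck^3/n=O(1/\log n)$, which gives the second statement. It also lets us restrict the first to $A<l<k-A$. For these $l$, the function $h_l=(T_l\varphi)'$ satisfies $\|h_l'\|_1\le Ck^2$ and $|Ph_l|\le C$. So (5) gives $Y_l(\varphi)=-n^{-1/2}W_P(h_l)+o_P(1)$, uniformly in $l$. These normal variables have variances

$$\frac{y^3f(l/k)\|\varphi'\|_2^2+o(1)}{\log n},$$

and those with indices spaced more than $2A$ apart are independent.

Since $2\log k\sim\frac23\log n$, a union bound gives the upper half of the first statement. For the lower half, take a short subinterval of $I$ on which $\sqrt f/|f'|$ is nearly maximal. It carries at least $ck$ independent variables, and the maximum of $ck$ independent standard normal variables is $(1+o_P(1))\sqrt{2\log k}$. This proves (19).

*Step 2: the lower bound in (17).* Let $\varphi$ be a probability density with spectrum in $[-1,1]$, and let $I\subset(0,1)$. Since $\hat\varphi$ is continuous, it vanishes at $\pm1$, so $T_l\varphi$ is a nonnegative element of $\mathcal T_{k-1}$. For $l/k\in I$, the function

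$$H_l(x)=\frac{\sin^2(\pi x)}{\sin^2(\pi l/k)}\,T_l\varphi(x)$$

belongs to $\mathcal C(\mathcal T_k)$ and vanishes at $1$. It equals $T_l\varphi_l$, where

$$\varphi_l(u)=\varphi(u)\,\frac{\sin^2(\pi(l+u)/k)}{\sin^2(\pi l/k)}.$$

By dominated convergence and (12), $\|\varphi_l-\varphi\|_*\to0$ and $PH_l'=|f'(l/k)|+o(1)$, uniformly for $l/k\in I$. Now (18) and (19) give $\lambda_n(\mathcal T_k)\ge\|\varphi'\|_2\,b(I)-o_P(1)$. As $\varphi$ and $I$ are arbitrary, the lower bound follows.

*Step 3: the upper bound in (17).* We first reduce to periodic functions. Fix a trigonometric polynomial $\sigma$ with $\sigma(x)\ge x$ on $[0,1]$ and $\|f'\|_\infty\int_0^1(\sigma(x)-x)dx\le f(1)$. Let $H\in\mathcal C(\mathcal T_k)$ with $PH'\le1$. For large $k$,

$$T(x)=H(x)+H(1)(\sigma(x)-x)$$

is a nonnegative element of $\mathcal T_k$. By (12), $\int_0^1|f'|T\le1$, so $\|T\|_1\le C$. Also $(P-P_n)H'=(P-P_n)T'+O_P(n^{-1/2})$, uniformly in $H$.

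Next we cut $T$ into nonnegative pieces with nearly the same spectrum. Fix $0<\epsilon<1$ and a Schwartz probability density $\chi$ with spectrum in $[-\epsilon,\epsilon]$. By Poisson summation, $\sum_{l\in\mathbb Z}\chi(u-l)=1$. For $0\le l<k$ put

$$\chi_l(u)=k^{-1}T\big((l+u)/k\big)\chi(u),\qquad a_l=\int\chi_l.$$

The $\chi_l$ are nonnegative and have spectrum in $[-1-\epsilon,1+\epsilon]$. By scaling, $\|\chi_l'\|_2\le\gamma(1+\epsilon)^{3/2}a_l$. Moreover $T=\sum_lT_l\chi_l$, and

$$(P-P_n)T'=\sum_lY_l(\chi_l),\qquad\sum_la_l=\|T\|_1\le C,\qquad\sum_l\int|u|\chi_l(u)\,du\le C_\chi.\tag{20}$$

Here $C_\chi$ denotes constants that may depend on $\chi$. The last bound holds because $\sup_u\sum_{l\in\mathbb Z}|u-l|\chi(u-l)<\infty$.

Fix $R\ge1$. Call $l$ *concentrated* if $a_l>0$ and $\int|u|\chi_l\le Ra_l$. By (20), the other indices have total mass $\sum a_l\le C_\chi/R$. By (18), they contribute at most $C_\chi/R$ to $(P-P_n)T'$.

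For concentrated $l$, the function $\chi_l/a_l$ lies in the set of probability densities with spectrum in $[-2,2]$ and first absolute moment at most $R$. This set is tight and its derivatives are bounded in $L^1$, so it is totally bounded in $L^1$. By Bernstein's inequality it is totally bounded for $\|\cdot\|_*$, and (19) applies. Thus the concentrated indices with $\min(l,k-l)\le R$ contribute $o_P(1)$. The remaining concentrated indices contribute at most

$$\big(\gamma(1+\epsilon)^{3/2}b([0,1])+o_P(1)\big)\sum_{R<l<k-R}a_l|f'(l/k)|.\tag{21}$$

All these bounds are uniform in $T$.

To bound the last sum, split each integral $a_l=\int\chi_l$ at $|u|=R$. If $R<l<k-R$ and $|u|\le R$, then $(l+u)/k\in[0,1]$, and $|f'(l/k)|=|f'((l+u)/k)|+o(1)$ uniformly. The parts with $|u|>R$ have total mass at most $C_\chi/R$, by (20). Hence

$$\sum_{R<l<k-R}a_l|f'(l/k)|\le\int_0^1|f'|T+o(1)+\frac{C_\chi}R\le1+o(1)+\frac{C_\chi}R.$$

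Insert this in (21), and let $n\to\infty$, then $R\to\infty$, and finally $\epsilon\to0$. This proves (17). ■
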